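\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}

\title{The Langlie procedure at its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Langlie procedure selects the inputs of a sensitivity test by repeated averaging between two limits $a<b$. Christensen showed that, when both outcomes are possible at every input, the inputs almost surely fail to converge to any given quantile strictly between the limits. We determine how far this result extends. For every non-degenerate unimodal sensitivity distribution $F$, the inputs converge almost surely if one of the integrals $\int_a^b \diff x/(2F(x)-1)_+$ and $\int_a^b \diff x/(1-2F(x))_+$ is finite, and with probability zero otherwise. In particular, there are continuous distributions, with median at a limit, for which the inputs do converge to the median. We then prove a sharp lower bound for estimation in a correctly specified probit or logistic model whose slope lies in a fixed compact interval. If the median lies outside the limits at a small distance of order $\delta$, then no estimator has worst-case error of smaller order than $\delta^{5/4}$, however many trials are run. An estimator based on the infinite sequence of trials attains this order.
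\end{abstract}

\section{Introduction}
In a sensitivity test, items such as detonators or samples of an explosive are exposed one at a time to a chosen level of stimulus, and one records whether each item reacts. Write $X_n$ for the input of the $n$th trial, and $Y_n=+1$ or $Y_n=-1$ for a success or a failure. Given the past, a success has probability $F(X_n)$, where $F$ is an unknown distribution function. The usual target is its median $\xi_{50}$.

The design of \citet{langlie} starts from two limits $a<b$, which the experimenter has to guess. Let $S_0=0$ and $S_n=Y_1+\dots+Y_n$. Fix $\sigma\in\{0,1\}$, whose role is explained below, and let $R_n=\{S_i:1-\sigma\le i\le n\}$. If $S_n\in R_{n-1}$, let $\tau_n$ be the largest $i<n$ with $S_i=S_n$, so that trials $\tau_n+1,\dots,n$ form the shortest final block with as many successes as failures. The inputs are $X_1=(a+b)/2$ and
\begin{equation}\label{eq:rule}
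X_{n+1}=\frac{X_n+P_n}{2},\qquad
P_n=\begin{cases}X_{\tau_n+\sigma}&\text{if }S_n\in R_{n-1},\\
a&\text{if }S_n\notin R_{n-1}\text{ and }Y_n=+1,\\
b&\text{if }S_n\notin R_{n-1}\text{ and }Y_n=-1.\end{cases}
\end{equation}
We call the last two cases a \emph{downward reset} and an \emph{upward reset}.

\begin{remark}
The rule printed in \citet{christensen} is the case $\sigma=0$, which averages with the input just before the balanced block. Langlie's rule is usually stated with the first input of the block, which is the case $\sigma=1$. The two processes differ, and all our theorems are proved for both.
\end{remark}

The closest earlier work is \citet{christensen}. Under the condition $0<F(a)\le F(b)<1$, which is implicit in the proof, it shows that resets recur forever. It deduces that $X_n$ converges with probability zero to any given quantile in $(a,b)$, in contrast with the design of \citet{robbins}, and concludes that the procedure has to rely on a parametric model. \citet{csh} develop likelihood theory for a Markovian variant of the design, assuming $a<\xi_{50}<b$. That badly placed limits harm the procedure is familiar from practice and simulation \citep[see, for example,][]{neyer}, but we know of no asymptotic theory for this situation.

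Infinitely many resets do not by themselves prevent convergence, since they may eventually all point the same way. We show that an integral test decides whether this happens. Put
\begin{equation}\label{eq:J}
J_a=\int_a^b\frac{\diff x}{(2F(x)-1)_+},\qquad J_b=\int_a^b\frac{\diff x}{(1-2F(x))_+},
\end{equation}
with $1/0=\infty$. For non-degenerate unimodal $F$, Theorem~\ref{thm:test} states that $X_n\to a$ almost surely if $J_a<\infty$, that $X_n\to b$ almost surely if $J_b<\infty$, and that otherwise $(X_n)$ converges with probability zero. The delicate case is $F(a)=1/2$. For instance, take $(a,b)=(0,1)$. The inputs converge to the median $0$ if $F(x)=(1+\operatorname{sgn}(x)\sqrt{|x|})/2$ on $[-1,1]$, but they do not converge if $F$ is standard normal. Theorem~\ref{thm:count} gives, under a concavity condition, the exact order of the number of inputs that stray from the median in this boundary case. It is $\log n$ in the normal example.

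Our second result limits what the parametric model can achieve. Suppose that a probit or logistic model is correct, with slope in a fixed compact interval, but that the median lies outside $[a,b]$ at a distance of order $\delta$. We prove that the whole infinite experiment then carries only a finite amount of information about the slope, of order $\delta^{-1/2}$. As a consequence, the minimax error for the median is of exact order $\delta^{5/4}$ (Theorem~\ref{thm:minimax}).

The proofs view $(S_n)$ as a random walk that stores its past inputs at the sites it visits. The total stored mass counts the upward resets, and this mass forms a barrier against further ones. We measure the barrier by supermartingales that adapt the scale function of a birth-and-death chain to a changing environment, a device used for reinforced walks by \citet{davis}. The conservation laws and the occupation estimate of Section~\ref{sec:elementary} are specific to the rule \eqref{eq:rule}.

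\section{Elementary properties of the stored inputs}\label{sec:elementary}
By an affine change of scale, we take $(a,b)=(0,1)$ from now on. Let $m(x)=2F(x)-1$ be the mean outcome at input $x$. We realise the outcomes with independent uniform variables $\zeta_n$, setting $Y_n=+1$ if and only if $\zeta_n\le F(X_n)$. Let $\F_n$ be generated by $\zeta_1,\dots,\zeta_n$, so that $X_{n+1}$ is $\F_n$-measurable. Let $(S^0_n)$ be the simple symmetric random walk that steps up when $\zeta_n\le1/2$. If $m\ge0$ on $(0,1)$, then $S_n-S_n^0$ is non-decreasing. By the reflection principle,
\begin{equation}\label{eq:srw}
\prob\Bigl(\max_{i\le n}S_i^0\le y\Bigr)=\prob\Bigl(\min_{i\le n}S_i^0\ge -y\Bigr)\le \frac{C(y+1)}{\sqrt n},\qquad y\ge0.
\end{equation}

We first dispose of interior limits. The argument is that of \citet{christensen}, adjusted to allow random limits and the values $F(a)=0$ and $F(b)=1$.

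\begin{proposition}\label{prop:interior}
If $F$ is not a point mass, then almost surely $(X_n)$ does not converge to a point of $(0,1)$.
\end{proposition}

\begin{proof}
Suppose that $X_n\to x\in(0,1)$. A reset moves the input by at least $\min\{X_n,1-X_n\}/2$, so there are finitely many resets and $(S_n)$ is bounded. Since $F(x-)>0$ or $F(x)<1$, we have $\liminf F(X_n)>0$ or $\limsup F(X_n)<1$. Almost surely, for every $\epsilon>0$, the sequence $(\zeta_n)$ has arbitrarily long and late runs below $\epsilon$, and also above $1-\epsilon$. These give arbitrarily long runs of equal outcomes, contradicting boundedness.
\end{proof}

Point masses have to be excluded. For $\sigma=1$ and the point mass at $1/3$, the outcomes alternate and $X_n=\frac13+\frac16(-\frac12)^{n-1}$.

Let $K_n$ be the number of upward resets in the first $n$ trials. For $s\in R_n$, define the \emph{stored input} $w_n(s)=X_{i+\sigma}$, where $i\le n$ is the time of the last visit to $s$. Put $w_n(s)=0$ for $s\notin R_n$. Then
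\[
P_n=w_{n-1}(S_n)+K_n-K_{n-1}.
\]
We shall use the following facts freely. We have $0<X_n<1$ and $X_{n+1}\ge X_n/2$. The set $R_n$ is an interval of integers with $\min R_n\ge-K_n$. At an upward reset, $S_n=\min R_n\le0$ and $X_{n+1}>1/2$.

For a function $\varphi$ on $[0,1]$ with $\varphi(0)=0$, let
\[
M_n(\varphi)=\sum_s\varphi(w_n(s))+(2-\sigma)\varphi(X_{n+1}).
\]

\begin{proposition}\label{prop:conservation}
For every sequence of outcomes,
\begin{equation}\label{eq:phi}
M_n(\varphi)=2\varphi(1/2)+K_n\varphi(1)+\sum_{i=1}^n\{2\varphi(X_{i+1})-\varphi(X_i)-\varphi(P_i)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\sum_s w_n(s)+(2-\sigma)X_{n+1}=K_n+1.
\end{equation}
Moreover, $W_n=\sum_{s\ge1}s\,w_n(s)$ satisfies
\begin{equation}\label{eq:moment}
W_n\le(2-\sigma)\sum_{i=1}^nX_iY_i+K_n(K_n+1).
\end{equation}
\end{proposition}

\begin{proof}
We have $M_0(\varphi)=2\varphi(1/2)$. Trial $n$ changes only the value stored at $S_n$, which becomes $X_{n+\sigma}$. For either value of $\sigma$, this gives
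\[
M_n(\varphi)-M_{n-1}(\varphi)=2\varphi(X_{n+1})-\varphi(X_n)-\varphi(w_{n-1}(S_n)),
\]
which proves \eqref{eq:phi}. Taking $\varphi(x)=x$ gives \eqref{eq:mass}.

The quantity $\sum_s s\,w_n(s)+(2-\sigma)S_nX_{n+1}$ starts at $0$. By the same computation, its $n$th increment is $S_n(K_n-K_{n-1})+(2-\sigma)X_nY_n$, which is at most $(2-\sigma)X_nY_n$. Its negative terms sum to at least $-K_n(K_n+1)$ by \eqref{eq:mass}. This proves \eqref{eq:moment}.
\end{proof}

The next lemma shows that large inputs cannot be frequent unless the stored mass is large. For $h\in(0,1]$, put
\[
\ell_h(x)=\log(1+x/h),\qquad L_n=M_n(\ell_h),\qquad U_n=\sum_{i=1}^n(X_i-h)_+^2 .
\]
By \eqref{eq:mass}, $L_n\le(K_n+1)/h$.

\begin{lemma}\label{lem:occupation}
Suppose that $m(x)\ge\kappa x$ on $(0,1)$ for some $\kappa>0$. Then $\E U_T\le C\,\E L_T$ for every bounded stopping time $T$, where $C$ depends only on $\kappa$. Also, $U_n=O(L_n)$ almost surely.
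\end{lemma}

\begin{proof}
Let $e_i=|X_{i+1}-X_i|/(X_{i+1}+h)$. Then
\[
2\ell_h(X_{i+1})-\ell_h(X_i)-\ell_h(P_i)=-\log(1-e_i^2)\ge e_i^2,
\]
so \eqref{eq:phi} gives $\sum_{i\le n}e_i^2\le L_n$ and $L_n\ge2\log(3/2)$.

Let $u(x)=(x-h)_+$ and $\varphi(x)=u(x)^2/x$. The function $\varphi$ is convex and non-decreasing, with $\varphi\le u$ and $\varphi'(x)\le2u(x)/x$. If $\{x,y\}$ is $\{X_i,X_{i+1}\}$ or $\{X_i,P_i\}$, then
\begin{equation}\label{eq:lip}
|\varphi(x)-\varphi(y)|\le8e_i\{u(x)+u(y)\}.
\end{equation}
Indeed, we may assume $x\ge y$ and $x>h$. Then $X_{i+1}\le x$, so $x-y\le2e_i(X_{i+1}+h)\le4e_ix$, and \eqref{eq:lip} follows from the bound on $\varphi'$.

Now consider a success at trial $i$, where $2\le i\le n$. If the walk first returns to $S_{i-1}$ at a time $j\le n$, match $i$ with $j$. Then $Y_j=-1$, $\tau_j=i-1$ and $P_j=X_{i-1+\sigma}$, and distinct successes are matched with distinct failures. If there is no such $j$, then $w_n(S_{i-1})=X_{i-1+\sigma}$, and distinct unmatched successes have distinct sites $S_{i-1}$. Hence
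\[
\sum_{i=1}^n\varphi(X_i)Y_i\le\varphi(X_1)+\sum_{i=2}^n|\varphi(X_i)-\varphi(X_{i-1})|+\sum_{j\text{ matched}}|\varphi(P_j)-\varphi(X_j)|+\sum_s\varphi(w_n(s)).
\]
The values $P_j$ here are inputs with distinct indices at most $n$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, each of the two middle terms is at most $16\sqrt{L_nU_n}$. The outer terms total at most $3L_n$, because $\varphi(X_1)\le1/2$ and $\varphi(x)\le x\le\ell_h(x)/\log2$. Since $\varphi(x)m(x)\ge\kappa u(x)^2$, we obtain
\[
\kappa U_n+\sum_{i=1}^n\varphi(X_i)\{Y_i-m(X_i)\}\le32\sqrt{L_nU_n}+3L_n\le\frac\kappa2U_n+CL_n .
\]
The sum on the left is a martingale with predictable variation at most $U_n$. It has mean zero at $T$, and it is almost surely $o(U_n)+O(1)$ by the martingale strong law. Both claims follow.
\end{proof}

\section{Proof of the integral test}\label{sec:test}
We compare $m$ with concave functions, first from below and then from above.

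\begin{definition}
A \emph{gauge} is a positive, non-decreasing, concave function $g$ on $(0,1]$. We write
\[
\mu(x)=\frac{x}{g(x)},\qquad I(\theta)=\int_\theta^1\frac{\diff x}{g(x)}=\int_0^{\log(1/\theta)}\mu(e^{-y})\,\diff y .
\]
\end{definition}

By concavity, $\mu$ is non-decreasing. In particular, $g(x)\ge g(1)x$ and $g(x/2)\ge g(x)/2$.

For $r\in R_n$ with $r>S_n$, let $z_n(r)$ be the input of the failure by which the walk last left $r$. Then $w_n(r)\le2z_n(r)$. Define
\[
B_n(\theta)=\sum_{r\in R_n,\ r>S_n}g(z_n(r))\,\one\{z_n(r)\ge\theta\}.
\]
This measures how much drift the walk has overcome in moving left to its present position.

\begin{lemma}\label{lem:backtrack}
Suppose that $m\ge g$ on $(0,1)$ for a gauge $g$. For every stopping time $T$ and all $t,\theta>0$,
\[
\prob(T<\infty,\ B_T(\theta)\ge1+t)\le e^{-t}\,\E\,\#\{i\le T:X_i\ge\theta\}.
\]
\end{lemma}

\begin{proof}
Fix $i\ge1$. For $n\ge i$, put
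\[
H_n^{(i)}=\sum_{r=S_n}^{S_i}\exp\Bigl\{\sum_{s=r+1}^{S_i}g(z_n(s))\Bigr\},
\]
stopped with value $0$ when the walk first reaches $S_i+1$. Thus $H_i^{(i)}=1$. Let $D$ be the term with $r=S_n$. A success at trial $n+1$ removes this term, and a failure adds the term $De^{g(X_{n+1})}$. Nothing else changes. Since $(1-m)e^{g}\le(1-m)e^m\le1\le1+m$, the process is a non-negative supermartingale. Therefore $\prob(\sup_nH_n^{(i)}\ge e^t\mid\F_i)\le e^{-t}$.

On the event in the lemma, let $r$ be the largest site with $z_T(r)\ge\theta$, and let $i\le T$ be the trial by which the walk last left $r$. Then $X_i\ge\theta$, the walk stays at or below $S_i=r-1$ during $[i,T]$, and $H_T^{(i)}\ge\exp\{B_T(\theta)-g(X_i)\}\ge e^t$. As $\{i\le T,\ X_i\ge\theta\}\in\F_i$, a union bound over $i$ finishes the proof.
\end{proof}

At an upward reset, almost all the stored mass lies to the right of the walk. Lemma~\ref{lem:backtrack} limits this mass, and hence the number of resets.

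\begin{proposition}\label{prop:upper}
Suppose that $m\ge g$ on $(0,1)$ for a gauge $g$ with $g(1)\ge\kappa>0$. Then $K_n\le16I(1/n)+O(1)$ almost surely. If $I(0)<\infty$, then $X_n\to0$ almost surely, and
\begin{equation}\label{eq:K2}
\E(K_\infty+1)^2\le C(1+I(0))^2,
\end{equation}
where $C$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
Let $T_k\le\infty$ be the time of the $k$th upward reset. Lemma~\ref{lem:occupation} with $h=\theta/2$, and monotone convergence, give
\begin{equation}\label{eq:visits}
\E\,\#\{i\le T_k:X_i\ge\theta\}\le Ck\theta^{-3},\qquad 0<\theta\le1.
\end{equation}
Let $t=\kappa k/8$. By Lemma~\ref{lem:backtrack}, outside an event of probability at most $Cke^{-t}$, either $T_k=\infty$ or
\begin{equation}\label{eq:barrier}
B_{T_k}(e^{-j})\le1+t+4j\quad\text{for all }j\ge1.
\end{equation}

Suppose that $T_k=n$ and that \eqref{eq:barrier} holds. Let $J=\lfloor\log n\rfloor+1$, and let $b_j$ be the sum of $g(z_n(r))$ over the sites with $e^{-j}\le z_n(r)<e^{1-j}$. There are at most $n$ sites of $R_n$ to the right of $S_n$, so the values $z_n(r)$ below $e^{-J}$ total at most $1$. The weights $\mu(e^{1-j})$ are non-increasing, and \eqref{eq:barrier} bounds the partial sums of $(b_j)$. Summation by parts yields
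\[
\sum_r z_n(r)\le1+\sum_{j=1}^J\mu(e^{1-j})b_j\le1+(1+t)\mu(1)+4\sum_{j=1}^J\mu(e^{1-j})\le1+\frac{5+t}{\kappa}+4I(1/n).
\]
Since $S_n=\min R_n$, identity \eqref{eq:mass} gives $k+1\le3+2\sum_rz_n(r)$. Hence $k\le4+10/\kappa+k/4+8I(1/n)$. For $k\ge16+40/\kappa$, this implies $k\le16I(1/n)$. After enlarging $C$, we have for every $k$ that
\begin{equation}\label{eq:tail}
\prob\bigl(T_k<\infty,\ k>16I(1/T_k)\bigr)\le Cke^{-\kappa k/8}.
\end{equation}
The first claim follows by the Borel--Cantelli lemma, and \eqref{eq:K2} follows by summing \eqref{eq:tail}. If $I(0)<\infty$, then almost surely $T_k=\infty$ for some $k$. By \eqref{eq:visits}, only finitely many inputs then exceed any given $\theta>0$.
\end{proof}

For the converse, we look to the left of the walk. To travel far without many resets, it must leave behind a barrier of logarithmic height, and the mass needed for this is measured by $I$. Write
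\[
N_n(\epsilon)=\#\{i\le n:X_i>\epsilon\},
\]
and note that $K_n\le N_n(\epsilon)+1$ when $\epsilon\le1/2$.

\begin{proposition}\label{prop:lower}
Suppose that $0\le m\le g$ on $(0,1)$ for a gauge $g$ with $I(0)=\infty$. Then there is $\epsilon\in(0,1/2]$ such that $\liminf_n N_n(\epsilon)/I(1/n)\ge1/96$ almost surely. In particular, $\prob(X_n\to0)=0$.
\end{proposition}

\begin{proof}
Since $I(0)=\infty$, we have $g(0+)=0$. Choose $\epsilon\le1/2$ with $g(\epsilon)\le1/16$, and write $N_n=N_n(\epsilon)$. For $n\ge1$, define
\begin{align*}
V_n(r)&=32\sum_{s\in R_n,\ s\le r}g(w_n(s)),& H_n&=\sum_{r\in R_n,\ r<S_n}e^{-V_n(r)},\\
D_n&=e^{-V_n(S_n-1)},& c_n&=\tfrac12D_n\bigl(1-e^{-32g(X_{n+\sigma})}\bigr).
\end{align*}
We claim that $\Gamma_n=H_n-c_n-K_n-N_n$ is a supermartingale.

Write $x=X_{n+1}$. A success at trial $n+1$ increases $H_n-K_n$ by $D_n-2c_n$. A failure decreases it by $D_n$. This includes the case of an upward reset, where $D_n=1$ and $H_{n+1}=H_n=0$. Since $F(x)\ge1/2$, the conditional mean increment of $H_n-K_n$ is at most $m(x)D_n-c_n$. Thus
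\[
\E[\Gamma_{n+1}-\Gamma_n\mid\F_n]\le m(x)D_n-\E[c_{n+1}\mid\F_n]-\one\{x>\epsilon\}.
\]
This is non-positive if $x>\epsilon$. If $x\le\epsilon$, a failure has probability at least $1/4$. After a failure, $D_{n+1}\ge D_n$ and $g(X_{n+1+\sigma})\ge g(x)/2$, so
\[
c_{n+1}\ge\tfrac12D_n\bigl(1-e^{-16g(x)}\bigr)\ge4g(x)D_n .
\]
Hence $\E[c_{n+1}\mid\F_n]\ge m(x)D_n$, proving the claim.

Let $\rho_k$ be the first $n$ with $N_n=k$. For $1\le n\le\rho_k$, we have $\Gamma_n+2k+2\ge H_n\ge0$, and $\Gamma_1\le1$. The maximal inequality gives $\prob(\sup_{n\le\rho_k}H_n>k^3)\le(2k+3)/k^3$. By the Borel--Cantelli lemma, there is an almost surely finite $k_0\ge1$ such that
\begin{equation}\label{eq:H}
H_n\le(N_n+k_0)^3\quad\text{for all }n.
\end{equation}

Since $S_n\ge S_n^0$, the bound \eqref{eq:srw} and the Borel--Cantelli lemma along powers of two show that almost surely, for every large $n$, there is $t\le n$ with $S_t>p=\lfloor n^{1/3}\rfloor$. Let $v_1,\dots,v_p$ be the values stored at time $t$ at the $p$ leftmost sites of $R_t$, from left to right. These sites all lie below $S_t$. Put $\lambda=3\log(N_n+k_0)$. By \eqref{eq:H}, $j\exp\{-32\sum_{i\le j}g(v_i)\}\le H_t\le e^\lambda$ for $j\le p$, and therefore
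\begin{equation}\label{eq:head}
32\sum_{i=1}^jg(v_i)\ge\sum_{i=1}^j\frac1i-1-\lambda .
\end{equation}

For $v,y\in(0,1]$, we have $\mu(y)g(v)\le\max\{v,y\}$, because $\mu$ and $g$ are non-decreasing. Also, $\sum_iv_i\le K_t+1\le N_n+2$. Taking $y=i^{-3}$ and summing by parts with \eqref{eq:head}, we get
\[
32(N_n+4)\ge32\sum_{i=1}^p\mu(i^{-3})g(v_i)\ge\sum_{i=1}^p\frac{\mu(i^{-3})}{i}-(1+\lambda)\mu(1).
\]
The last sum is at least $\int_1^{p+1}\mu(s^{-3})\,\diff s/s\ge I(1/n)/3$. It follows that $N_n\to\infty$, so $\lambda=o(N_n)$, and the result follows.
\end{proof}

We can now prove the integral test. Recall that $F$ is \emph{unimodal} if it is convex to the left of some point and concave to the right of it.

\begin{theorem}\label{thm:test}
Let $F$ be unimodal and not a point mass, and define $J_a,J_b$ by \eqref{eq:J}. If $J_a<\infty$, then $X_n\to a$ almost surely. If $J_b<\infty$, then $X_n\to b$ almost surely. If $J_a=J_b=\infty$, then $(X_n)$ converges with probability zero.
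\end{theorem}

\begin{proof}
Interior limits are excluded by Proposition~\ref{prop:interior}. The map $(X_n,Y_n)\mapsto(1-X_n,-Y_n)$ preserves the rule \eqref{eq:rule} and exchanges the limits. It is therefore enough to show that $\prob(X_n\to0)$ is $1$ if $J_a<\infty$ and $0$ otherwise. The argument does not use right-continuity of $F$.

If $m(0+)>0$, then $J_a<\infty$, and Proposition~\ref{prop:upper} applies with a constant gauge. If $m(0+)<0$, then $J_a=\infty$. On the event $X_n\to0$, the martingale strong law gives $S_n/n\to m(0+)$. This forces $K_n\to\infty$, and hence $X_n>1/2$ infinitely often, so the event is null.

Let $m(0+)=0$. By unimodality, $m$ is convex or concave on some interval $(0,x_0]$ with $x_0<1$. If it is convex there, then $0\le m(x)\le x/x_0$ on $(0,1)$. So $J_a=\infty$ and Proposition~\ref{prop:lower} applies. Otherwise $m(x_0)>0$, and $g(x)=m(\min\{x,x_0\})$ is a gauge with $g\le m\le g/m(x_0)$. Now apply Proposition~\ref{prop:upper} to $g$ if $J_a<\infty$, and Proposition~\ref{prop:lower} to $g/m(x_0)$ if $J_a=\infty$.
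\end{proof}

When the integral diverges at a limit, its truncations count the inputs that prevent convergence.

\begin{theorem}\label{thm:count}
Suppose that $g\le m\le Ag$ on $(0,1)$ for a gauge $g$ and a constant $A$, and that $J_a=\infty$. For every $\epsilon\in(0,1/2]$, almost surely, the ratio
\[
N_n(\epsilon)\Big/\int_{1/n}^1\frac{\diff x}{2F(x)-1}
\]
has a positive lower limit and a finite upper limit.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:occupation} with $h=\epsilon/2$ gives $N_n(\epsilon)=O(K_n+1)$, while $K_n\le N_n(\epsilon)+1$. Thus $N_n(\epsilon)+1$ has the same order as $K_n+1$ for every such $\epsilon$. Combine Proposition~\ref{prop:upper} for $g$ with Proposition~\ref{prop:lower} for $Ag$.
\end{proof}

For example, suppose that $m(x)$ is of order $x\log^\gamma(1/x)$ as $x\downarrow0$. Then the inputs converge to the median if $\gamma>1$. The count $N_n(\epsilon)$ has order $\log\log n$ if $\gamma=1$, and order $(\log n)^{1-\gamma}$ if $0\le\gamma<1$. Probit and logistic curves with median at $a$ have $\gamma=0$. Unimodality served only to produce suitable gauges, but we do not claim the test for arbitrary $F$.

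\section{Proof of the lower bound for estimation}\label{sec:estimation}
Let $F(x)=G(\alpha+\beta x)$, where $G$ is the standard normal or logistic distribution function, so that $\xi_{50}=-\alpha/\beta$. Fix $0<\beta_1<\beta_2$. For $0<\delta\le1$, let
\[
\Theta_\delta=\{(\alpha,\beta):\beta_1\le\beta\le\beta_2,\ \delta\le\alpha/\beta\le2\delta\}.
\]
These are the curves whose median lies between $\delta$ and $2\delta$ below the lower limit. The upper limit is symmetric. In this section, constants depend only on $G,\beta_1,\beta_2$. There is $\kappa>0$ such that, throughout $\Theta_\delta$,
\begin{equation}\label{eq:drift}
\kappa(\delta+x)\le m(x)\le(\delta+x)/\kappa,\qquad0<x<1.
\end{equation}
Write $K=K_\infty$ and $\Lambda=\log^2(2/\delta)$. Proposition~\ref{prop:upper}, with the gauge $\kappa(\delta+x)$, shows that $X_n\to0$ almost surely and that $\E(K+1)^2\le C\Lambda$.

The information about $\beta$ in a trial at input $x$ is of order $x^2$. We therefore study
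\[
Q_n=\sum_{i=1}^nX_i^2,\qquad Q=\lim_nQ_n .
\]
We first relate sums over time to sums over stored inputs.

\begin{lemma}\label{lem:freeze}
For every bounded stopping time $T$ and every function $\psi\ge0$,
\begin{equation}\label{eq:freeze}
\kappa\delta\,\E\sum_{n=1}^T\psi(S_n,X_{n+\sigma})\le\E\sum_{s\in R_T}\psi(s,w_T(s)).
\end{equation}
Moreover, $\E W_T\le C(\E Q_T+\Lambda)$.
\end{lemma}

\begin{proof}
The increments of $(S_n)$ dominate those of a simple random walk with mean step $\kappa\delta$. Given $\F_n$, the event that $S_j>S_n$ for all $j>n$ thus has probability at least $\kappa\delta$. On this event, if $n\le T$, then $w_T(S_n)=X_{n+\sigma}$. Distinct such $n$ have distinct sites $S_n$, which proves \eqref{eq:freeze}.

Taking $\psi(s,x)=x$, and using $X_{n+\sigma}\ge X_n/2$ and \eqref{eq:mass}, gives $\delta\,\E\sum_{n\le T}X_n\le C\Lambda$. The second claim now follows by taking expectations in \eqref{eq:moment} and using \eqref{eq:drift}.
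\end{proof}

\begin{lemma}\label{lem:Qupper}
Throughout $\Theta_\delta$, we have $\E Q\le C\delta^{-1/2}$.
\end{lemma}

\begin{proof}
Take $h=\sqrt\delta$. We have
\[
x^2\le2(x-h)_+^2+2\min\{x,h\}^2\le2(x-h)_+^2+C\delta\,\ell_h(x/2).
\]
Apply Lemma~\ref{lem:occupation} to the first term, and \eqref{eq:freeze} with $\psi(s,x)=\ell_h(x)$ to the second. This gives $\E Q_n\le C\,\E L_n$.

For $\lambda>0$, maximising over $x\ge0$ shows that $\ell_h(x)\le\lambda x+\log_+(1/(\lambda h))$. Use this with $\lambda=\eta s$ at each site $s\ge1$, where $\eta\in(0,1)$ is to be chosen. Since $\sum_{s\ge1}\log_+(A/s)\le\int_0^A\log(A/s)\,\diff s=A$, and at most $K+1$ visited sites are non-positive,
\[
L_n\le(K+3)\log(1+1/h)+\eta W_n+\frac1{\eta h}.
\]
By Lemma~\ref{lem:freeze}, $\E Q_n\le C\{\eta\,\E Q_n+\Lambda+1/(\eta h)\}$. Choose $\eta$ so that $C\eta\le1/2$, use $\Lambda\le C/h$, and let $n\to\infty$.
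\end{proof}

This order is also a lower bound with high probability. The reason is that the inputs must supply enough drift to keep the walk above $-K$.

\begin{lemma}\label{lem:Qlower}
For each $\eta\in(0,1)$ there is $\delta_\eta>0$ such that $\prob(Q\le\eta\delta^{-1/2})\le C\eta^{1/8}$ throughout $\Theta_\delta$ whenever $\delta\le\delta_\eta$.
\end{lemma}

\begin{proof}
Let $h=\sqrt\delta$, $q=\eta/h$ and $n_0=\lfloor\sqrt\eta/\delta^2\rfloor$. Let $T$ be the smaller of $n_0$ and the first $n$ with $Q_{n+1}>q$. This is a stopping time, and $Q_T\le q$. Apply Lemma~\ref{lem:freeze} with $\psi(s,x)=x\one\{s>1/h\}$ and with $\psi(s,x)=\one\{s\le1/h\}$ to get
\[
\E\sum_{n\le T}X_n\one\{S_n>1/h\}\le\frac{Ch}{\delta}\,\E W_T\le\frac{C(\eta+h\Lambda)}{\delta},
\qquad
\E\,\#\{n\le T:S_n\le1/h\}\le\frac{C}{h\delta}.
\]
By the Cauchy--Schwarz inequality, the second bound gives
\[
\E\sum_{n\le T}X_n\one\{S_n\le1/h\}\le C\sqrt{q/(h\delta)}=C\sqrt\eta/\delta .
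\]
Let $Z=K+S_T-S_T^0\ge0$. For $\delta$ small in terms of $\eta$, these bounds and \eqref{eq:drift} imply
\[
\E Z=\E K+\E\sum_{n\le T}m(X_n)\le C\sqrt\eta/\delta .
\]
On $\{Q\le q\}$, we have $T=n_0$. Since $S_n\ge-K$ and $S_n-S^0_n$ is non-decreasing, it follows that $\min_{n\le n_0}S_n^0\ge-Z$ on this event. Markov's inequality and \eqref{eq:srw} give
\[
\prob(Q\le q)\le\frac{C\sqrt\eta}{\delta y}+\frac{C(y+1)}{\sqrt{n_0}}
\]
for every $y>0$. Take $y=\eta^{3/8}/\delta$.
\end{proof}

In the final theorem, an estimator may be any measurable function of the infinite sequence $(X_n,Y_n)_{n\ge1}$. The lower bound therefore covers every sample size and every stopping rule.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for every $\delta\in(0,1]$ and every estimator $\widehat\xi$,
\[
\sup_{(\alpha,\beta)\in\Theta_\delta}\prob_{\alpha,\beta}\bigl(|\widehat\xi-\xi_{50}|\ge c\,\delta^{5/4}\bigr)\ge\frac14 .
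\]
\item[(ii)] There is an estimator $\widehat\xi$, not depending on $\delta$, such that
\[
\lim_{A\to\infty}\ \sup_{0<\delta\le1}\ \sup_{(\alpha,\beta)\in\Theta_\delta}\prob_{\alpha,\beta}\bigl(|\widehat\xi-\xi_{50}|\ge A\,\delta^{5/4}\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use Le Cam's two-point method \citep[see][Chapter~2]{tsybakov}. Let $\alpha=2\delta\beta_1$ and $\beta'=\beta_1(1+2c\delta^{1/4})$. For small $c$, both $(\alpha,\beta_1)$ and $(\alpha,\beta')$ lie in $\Theta_\delta$, and their medians differ by at least $2c\delta^{5/4}$.

The success probabilities are bounded away from $0$ and $1$. So the Kullback--Leibler divergence between the two outcome distributions at input $x$ is at most $C(\beta'-\beta_1)^2x^2$. By the chain rule and Lemma~\ref{lem:Qupper}, the divergence between the laws of the first $n$ trials is at most $Cc^2\delta^{1/2}\,\E Q\le Cc^2$, uniformly in $n$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$, and this bound passes to the laws of the infinite sequence. The events that $\widehat\xi$ lies at distance less than $c\delta^{5/4}$ from the first median and from the second are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, which proves (i).

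(ii) Since $X_n\to0$, we have $S_n/n\to2G(\alpha)-1$ almost surely, so the data determine $\alpha$. For $t\in[\beta_1,\beta_2]$, put
\[
\Psi(t)=\sum_{n\ge1}X_n\{Y_n-2G(\alpha+tX_n)+1\}.
\]
At the true slope, this is the limit of a martingale whose $n$th increment has conditional variance at most $X_n^2$. It converges by Lemma~\ref{lem:Qupper}. Hence the series converges for every $t$, and $\Psi(t)-\Psi(t')$ lies between two positive constant multiples of $(t'-t)Q$ when $t<t'$. Let $\widehat\beta$ minimise $|\Psi|$ on $[\beta_1,\beta_2]$, and let $\widehat\xi=-\alpha/\widehat\beta$. Since $|\Psi(\widehat\beta)-\Psi(\beta)|\le2|\Psi(\beta)|$,
\begin{equation}\label{eq:error}
|\widehat\xi-\xi_{50}|\le C\delta|\widehat\beta-\beta|\le C\delta\,|\Psi(\beta)|/Q .
\end{equation}
Stopping the martingale just before $Q_n$ exceeds $q'$ shows that $\prob(|\Psi(\beta)|\ge y,\ Q\le q')\le q'/y^2$. Splitting according to $2^jq<Q\le2^{j+1}q$, we obtain for $q,B>0$ that
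\[
\prob\bigl(|\Psi(\beta)|/Q\ge B/\sqrt q,\ Q>q\bigr)\le\sum_{j\ge0}\frac{2^{j+1}}{4^jB^2}=\frac4{B^2}.
\]
Take $q=\eta\delta^{-1/2}$. By \eqref{eq:error} and Lemma~\ref{lem:Qlower}, for $\delta\le\delta_\eta$,
\[
\prob\bigl(|\widehat\xi-\xi_{50}|\ge A\delta^{5/4}\bigr)\le C\eta^{1/8}+\frac{C}{\eta A^2}.
\]
For $\delta>\delta_\eta$, this probability vanishes once $A$ is large in terms of $\eta$, since $|\widehat\xi-\xi_{50}|\le C\delta$. Let $A\to\infty$ and then $\eta\to0$.
\end{proof}

For the practitioner, these results change how a settling sequence of inputs should be read. Under a probit or logistic curve, Theorem~\ref{thm:test} says that the inputs converge precisely when the median lies strictly outside $[a,b]$. In that case, Theorem~\ref{thm:minimax} shows that neither a correct model nor additional trials can remove the error. The non-convergence found by \citet{christensen} is thus the behaviour of a test whose limits cover the median, and inputs that settle at a limit call for new limits.

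\end{document}
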